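\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,mathtools,algorithmic,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\bar{\pi}}

\title{\LARGE\bf Characterizing Markov Potential Games with Local Information and Private Memory: an Invariant-Subspace Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brock, Li, Lavaei, and Sojoudi proved that a stochastic game is a Markov potential game if its rewards are potential in local states and actions and no agent can influence what the others observe. We replace their hypotheses by three weaker linear conditions and prove that these are exact: they hold if and only if the game is a Markov potential game and remains one when the agents are given private memory. The result allows general state and action spaces, arbitrary policy sets, and correlated private signals. One explicit potential function works whenever any potential exists. For finite partially observable games with perfect recall, this gives a deterministic polynomial-time test. For memoryless stationary policies, the same question is equivalent to identity testing for algebraic branching programs. As an application, we determine when a nodal-pricing storage market keeps its potential under voltage sensing and lagged price impact.
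\end{abstract}

\section{INTRODUCTION}
\subsection{Potential Structure under Local Information}
In a distribution network, each prosumer operates its devices using its own measurements, while its bill depends on the loads of its neighbors. Equilibria of such dynamic games are hard to compute. In a Markov potential game (MPG), however, any policy profile that maximizes one common objective is an equilibrium \cite{leonardos,zhang}.

Brock, Li, Lavaei, and Sojoudi \cite[Theorem 1]{brock} gave sufficient conditions for a game with local policies to be an MPG and applied them to a nodal-pricing market. Their conditions require that each agent have no effect on the distribution of the states outside its local state. This fails when loads move the wholesale price or when prosumers react to measured voltages. Their theorem does not say whether the potential is then lost.

We give conditions that settle this question for agents with memory. Theorem~\ref{thm:main} has weaker hypotheses than \cite[Theorem 1]{brock}, extends its conclusion to history-dependent policies, and adds the converse. It assumes no product structure or nondegeneracy of the dynamics. Theorem~\ref{thm:canonical} supplies the potential function, which \cite{brock} takes as given, and Theorem~\ref{thm:poly} turns these results into a polynomial-time test for finite partially observable games.

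A game can also be an MPG for memoryless stationary policies alone, through cancellations that a clock destroys. Our conditions do not capture those games. Theorem~\ref{thm:stationary} shows that, in the finite case, deciding the property for stationary policies is equivalent to a long-standing derandomization problem.

\subsection{Notation}
The agents are $\cN=\{1,\dots,n\}$. For $K\subseteq\cN$, the subscripts $K$ and $-K$ select the components inside and outside $K$. Dropping the index from a family of sets denotes their product. All spaces are standard Borel, and functions on them are measurable. We write $\rho f=\int f\,d\rho$. The vector of ones is $\mathbf{1}$, and $\mathbb{I}\{\cdot\}$ is an indicator.

\subsection{Stochastic Game Theory Preliminaries}
A stochastic game (SG) $\cG$ has a state space $\cS$, action spaces $\cA_i$, an initial distribution $\rho_0$, a transition kernel $T$, rewards $U_i(s,a)$, a discount factor $\gamma\in(0,1]$, and policy sets $\Pi_i$. As in \cite{brock}, $\Pi_i$ is an arbitrary nonempty set of kernels $\pi_i(da_i|s)$. It can therefore encode both what agent $i$ sees and how its policy is parameterized. Agents randomize independently, and the value of agent $i$ is
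\[
V_i^\pi=\E_\pi\Big[\sum_{t\ge0}\gamma^tU_i(s^t,a^t)\Big].
\]

\begin{definition}[Potential \cite{monderer,alpha}]
A function $P$ on policy profiles is an \emph{$\varepsilon$-potential} if
\[
\big|(V_i^{\pi}-V_i^{\tilde\pi})-(P(\pi)-P(\tilde\pi))\big|\le\varepsilon
\]
whenever $\pi$ and $\tilde\pi$ differ only in the policy of agent $i$. A \emph{potential} is a $0$-potential.
\end{definition}

For functions $r(s,a)$ and $f(s)$, let $r_\pi(s)$ and $(T_\pi f)(s)$ be the expectations of $r(s,a)$ and $f(s')$ after one step from $s$ under $\pi$. We use a standard growth condition throughout.

\begin{assumption}\label{as:growth}
There are $\chi:\cS\to[0,\infty)$, $\beta\in(0,1)$, and $B$ such that $\rho_0\chi\le1$, $\gamma T_\pi\chi\le\beta\chi$, and $|U_i|_\pi\le B\chi$ for all $i$ and $\pi\in\Pi$.
\end{assumption}

For bounded rewards and $\gamma<1$, take $\chi=1$ and $\beta=\gamma$. We call $r$ \emph{regular} if there is a constant $c$ with $|r|_\pi\le c\chi$ for all $\pi\in\Pi$, and write $\|r\|$ for the least such $c\ge0$. Let $\mathcal{F}$ be the space of functions on $\cS$ bounded in absolute value by a multiple of $\chi$.

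\section{MODEL}\label{sec:model}
We first add private signals and memory to an SG. We then describe the market to which the results will be applied.

\subsection{Signals}
At the end of period $t$, agent $i$ receives a private signal $y_i^t\in\cY_i$. The signals and the next state are drawn jointly from $T(ds',dy|s,a)$, with arbitrary correlation. An SG without signals is the case in which every $\cY_i$ is a singleton.

For $K\subseteq\cN$, a \emph{$K$-event} is a product $E=\prod_jE_j$ of measurable sets with $E_j=\cY_j$ for $j\notin K$. Define
\[
(T_\pi^Ef)(s)=\E_\pi\big[\mathbb{I}\{y^0\in E\}f(s^1)\mid s^0=s\big].
\]
This operator maps $\mathcal{F}$ into itself.

\subsection{Policies}
A \emph{schedule} $\sigma_i$ is a sequence of measurable maps $\sigma_i^t:\cY_i^t\to\Pi_i$, each with finite range. At time $t$, agent $i$ uses the policy $\sigma_i^t(y_i^0,\dots,y_i^{t-1})$. Let $\cG^+$ be the game in which the agents choose schedules.

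Each element of $\Pi_i$ is a constant schedule, so a potential of $\cG^+$ restricts to one of $\cG$. Without signals, schedules are time-varying policies. In a finite game where $y_i$ consists of agent $i$'s observation and action, and $\Pi_i$ contains all observation-based policies, schedules are exactly the policies with perfect recall.

Memory can also be expressed within the stationary framework of \cite{brock}. A \emph{register extension} of $\cG$ appends to the state a finite-valued register $m_i$ for each agent, with a fixed initial value and an update $m_i^{t+1}=g_i(m_i^t,y_i^t)$. Rewards ignore the registers. A stationary policy of the extension assigns an element of $\Pi_i$ to each value of $m_i$.

\subsection{Default Profile}
Fix any $\bp\in\Pi$, called the \emph{default}. For a function $F$ of a profile of policies or schedules, define the mixed difference
\[
\Delta_KF(\pi)=\sum_{L\subseteq K}(-1)^{|L|}F(\bp_L,\pi_{-L}).
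\]
Thus $\Delta_\emptyset F=F$, and $\Delta_{\{j\}}F$ is the effect of agent $j$ leaving its default. For regular $r$, set
\begin{align*}
\cV_r^\sigma(s)&=\E_\sigma\Big[\sum_{t\ge0}\gamma^tr(s^t,a^t)\Bigm|s^0=s\Big],\\
Q_r(s,a)&=r(s,a)+\gamma\int\cV_r^{\bp}(s')\,T(ds',dy|s,a).
\end{align*}
Assumption~\ref{as:growth} gives $\cV_r^\sigma\in\mathcal{F}$ and $\|Q_r\|\le\|r\|/(1-\beta)$. Here and in \eqref{eq:canonical}, an integral that does not converge absolutely is set to zero. This affects only sets of actions of probability zero under every $\pi\in\Pi$.

\subsection{Storage Market}\label{sec:market}
We start from the storage market of \cite{brock}, with one prosumer at each of the $n\ge2$ non-root nodes of a radial network. All lines have positive resistance and reactance. Let $R_{ij}$ and $X_{ij}$ be the total resistance and reactance of the lines shared by the paths from the substation to $i$ and $j$. Real and reactive loads $(p,q)$ produce voltages $v=v_0\mathbf{1}-Rp-Xq$. At wholesale price $\lambda$, the operator's cost is
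\[
C=(1-w)\lambda\big(\mathbf{1}^Tp+p^TRp+q^TRq\big)+w\|Rp+Xq\|^2,
\]
where $0\le w<1$. Nodal pricing gives the rewards
\[
U_i=-p_i\,\partial C/\partial p_i-q_i\,\partial C/\partial q_i .
\]

The load of prosumer $i$ is a bounded function of an exogenous Markov chain $\alpha$, plus a battery load $(\tilde p_i,\tilde q_i)$. The battery load is the projection of the action onto the set where $0\le d_i+\tilde p_i\le\bar d_i$ and $\tilde p_i^2+\tilde q_i^2\le b_i^2$, with $b_i>0$. The charge evolves by $d_i'=d_i+\tilde p_i$ from $d_i^0<\bar d_i$. The set $\Pi_i$ consists of all policies that depend only on $d_i$ and on specified components of $\alpha$. The default is to idle.

We add two couplings that are absent from \cite{brock}.
\begin{itemize}
\item \emph{Voltage sensing.} Each prosumer $j$ in a set $\mathcal{M}$ receives $y_j=v_j+e_j$, where the noise $e$ is drawn independently from an arbitrary distribution. The others receive no signal.
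\item \emph{Price impact.} The price is $\lambda=\lambda_0(\alpha)+z$, where $z$ is an unobserved state with $z^0=0$. After $(d',\alpha',y)$ is drawn, $z'$ is drawn with conditional mean $\eta z+\kappa\mathbf{1}^Tp$, where $|\eta|<1$. Its conditional law may otherwise depend on the state and the loads in any way.
\end{itemize}
We assume that $\lambda_0$ and $z$ are bounded, $\lambda>0$, and $\gamma<1$. Call this game $\cD$.

\section{MARKOV POTENTIAL GAMES}\label{sec:mpg}
This section states the characterization, constructs the potential function, and applies both to $\cD$.

\begin{definition}[Markov Potential Game \cite{zhang,brock}]\label{def:mpg}
A game is an MPG with \emph{potential function} $\phi:\cS\times\cA\to\mathbb{R}$ if $\Phi^\pi=\E_\pi[\sum_t\gamma^t\phi(s^t,a^t)]$ is a potential.
\end{definition}

Theorem 1 of \cite{brock} states that $\cG$ is an MPG with potential function $\phi$ if, for each $i$, there is a splitting $\cS=\cS_i\times\cS_{-i}$ such that
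\begin{enumerate}
\item[(L1)] $U_i-\phi$ is a function of $(s_{-i},a_{-i})$;
\item[(L2)] the policies of the other agents depend only on $s_{-i}$;
\item[(L3)] the law of $s_{-i}'$ depends only on $(s_{-i},a_{-i})$.
\end{enumerate}
This unifies the conditions of action-independent transitions \cite{leonardos,zhang} and of local states and policies \cite{zhang}. Other sufficient conditions are proposed in \cite{macua,mguni}, and for population games in \cite{liu}. Jordan and Kamgarpour \cite{jordan} treat partial observations and history-dependent policies, assuming that both transitions and observations are independent across agents.

The known exact criteria for general games concern the value functions. The four-cycle test of Monderer and Shapley \cite[Corollary 2.9]{monderer} says that a potential exists if and only if
\begin{equation}\label{eq:cycle}
\Delta_{\{i,j\}}(V_i^\pi-V_j^\pi)=0
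\end{equation}
for all $i\ne j$ and all profiles. (The sum around any four-cycle is a signed sum of four such expressions.) Guo and Zhang \cite{guozhang} give criteria through decompositions and second derivatives of the value functions. These tests must be checked at every policy profile. Exact conditions on the model data are known for certain linear-quadratic games \cite{guozhang,hosseinirad}. The conditions below apply to any SG satisfying Assumption~\ref{as:growth}, and they involve only single transitions and the value of one profile.

\begin{theorem}\label{thm:main}
Let $\phi$ be regular and let $\psi_i=U_i-\phi$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cG^+$ is an MPG with potential function $\phi$.
\item[(b)] $\cG$ and all its register extensions are MPGs with potential function $\phi$.
\item[(c)] For each agent $i$ there are linear spaces $W_K\subseteq\mathcal{F}$, one for each nonempty $K\subseteq\cN$, such that for all $K$ and $\pi\in\Pi$:
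\begin{enumerate}
\item[1)] $\Delta_K(Q_{\psi_i})_\pi\in W_K$;
\item[2)] $\Delta_JT_\pi^Ef\in W_{K\cup J}$ for every $f\in W_K$, every $K$-event $E$, and every $J\subseteq\cN\setminus K$, including $J=\emptyset$;
\item[3)] if $i\in K$, then $\rho_0f=0$ for every $f\in W_K$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to the appendix.
\end{proof}

The space $W_K$ holds the effects on the value of $\psi_i$ that require all members of $K$ to deviate. Condition 1 accounts for deviations lasting one period. Condition 2 moves an effect one period earlier. In that period the members of $K$ may make their later deviations depend on their signals, and a further group $J$ may change the transition. Condition 3 asks that the effects involving agent $i$ have mean zero.

There is a smallest family satisfying conditions 1 and 2, and it does not depend on $\rho_0$. Hence $\phi$ works from every initial state if and only if one can take $W_K=\{0\}$ for all $K\ni i$.

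The decomposition by groups of agents follows Ui's treatment of static games \cite{ui}. Invariant subspaces are a classical way to certify that an input has no effect, in weighted automata \cite{schutz,tzeng} and in disturbance decoupling \cite{wonham}. The new ingredient is condition 2, which links the two: an effect in $W_K$ needs to be tested only against the signals of $K$.

\begin{corollary}\label{cor:source}
Suppose that $\phi$ is regular and (L1)--(L3) hold, with $(s_{-i}',y_{-i})$ in place of $s_{-i}'$ in (L3). Then $\cG^+$ is an MPG with potential function $\phi$.
\end{corollary}
\begin{proof}
Deferred to the appendix, which also recovers \cite[Theorem 1]{brock} without Assumption~\ref{as:growth}.
\end{proof}

Corollary~\ref{cor:source} uses the same space, the functions of $s_{-i}$, for every $K\not\ni i$. The next example shows why the spaces must in general depend on $K$.

\begin{example}
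Take $n\ge3$, one state, $\gamma<1$, actions $\{0,1\}$, all mixed policies, and default action $0$. The signals $y_2,\dots,y_n$ are uniform bits conditioned to have parity $a_1$. Let $U_1$ be a multilinear polynomial in $a_2,\dots,a_n$, and let the other rewards be zero. Once the bits are stored in registers, (L2) makes them functions of $s_{-1}$, and (L3) fails.

Nevertheless, $\phi=0$ is a potential function of $\cG^+$ exactly when the coefficient of $a_2\cdots a_n$ in $U_1$ is zero. Only $i=1$ needs checking. Put $K^*=\{2,\dots,n\}$. If the coefficient is zero, take $W_K=\mathbb{R}$ for $K\subsetneq K^*$ and $W_K=\{0\}$ otherwise. Condition 2 holds because any proper subset of the bits is uniform. If the coefficient is nonzero, condition 1 forces $W_{K^*}=\mathbb{R}$. Condition 2 with $J=\{1\}$ then forces $W_\cN=\mathbb{R}$, violating condition 3.
\end{example}

It remains to find $\phi$. Let $Q_j^k(s,a)$ be the average of $Q_{U_j}(s,a)$ when the actions of agents $k+1,\dots,n$ are redrawn from their default policies, and define
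\begin{equation}\label{eq:canonical}
\phi^*=\sum_{j=1}^n\big(Q_j^j-Q_j^{j-1}\big).
\end{equation}
This is the path formula of \cite{monderer} applied to the default $Q$-functions. It is regular, with $\|\phi^*\|\le2nB/(1-\beta)$, and it does not depend on $\rho_0$ or on the signals.

\begin{theorem}\label{thm:canonical}
If $\cG^+$ has an $\varepsilon$-potential, then for every integer $h\ge1$ the map $\sigma\mapsto\rho_0\cV_{\phi^*}^\sigma$ is an $\varepsilon'$-potential, where
\[
\varepsilon'=(2nh+1)\varepsilon+\frac{12nB\beta^h}{(1-\beta)^2}.
\]
In particular, $\cG^+$ has a potential if and only if Theorem~\ref{thm:main}(c) holds with $\phi=\phi^*$.
\end{theorem}
\begin{proof}
Deferred to the appendix.
\end{proof}

Thus for $\cG^+$ it makes no difference whether a potential may be any function of the profile, as in \cite{leonardos}, or must be a discounted sum, as in Definition~\ref{def:mpg}. For approximate potentials, restricting to discounted sums, as in \cite[Section 5]{alpha}, raises the error to at most $O(\varepsilon\log(1/\varepsilon))$ for fixed $n$, $B$, and $\beta$.

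We now return to Section~\ref{sec:market}. Let $C_i$ be the sum of the terms of $C$ of degree two in $(p_i,q_i)$. The potential function found in \cite{brock} is $\phi_\cD=-C-\sum_iC_i$.

\begin{corollary}\label{cor:market}
$\cD^+$ has a potential if and only if $\kappa=0$ and $X_{ji}=0$ for all $j\in\mathcal{M}$ and $i\ne j$. In that case it is an MPG with potential function $\phi_\cD$.
\end{corollary}
\begin{proof}
Deferred to the appendix.
\end{proof}

Loads may therefore affect the variance of the unobserved price component, or its spike probability, in any way that preserves its mean. The conditions of \cite{brock} then fail: (L3) excludes $z$ from $s_{-i}$, although $U_i-\phi_\cD$ depends on $z$. On the other hand, any nonzero impact $\kappa$ on the mean destroys every potential. So does a single voltage sensor at a prosumer who shares a line with another, however noisy the sensor is.

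\section{VERIFICATION}\label{sec:verification}
In this section the games are \emph{finite}. This means that $\cS$, $\cA$, and $\cY$ are finite, $|\cA_i|\ge2$, $\gamma<1$, and $\Pi_i$ consists of all randomized policies that depend only on a given observation $o_i(s)$. Observation noise can be included in the state. The input consists of $\gamma$, $\rho_0$, the maps $o_i$, the joint reward tables, and the list of nonzero entries of $T$. All numbers are rational.

\subsection{Algorithm}
Let the default of each agent be a fixed action, labeled $0$. For $(s,a)\in\cS\times\cA$, define the \emph{test profile} $\pi^{s,a}$ in which each agent $j$ plays $a_j$ on observing $o_j(s)$ and plays $0$ otherwise. Algorithm~\ref{alg:test} builds the smallest spaces $W_K$ one basis vector at a time, in the manner of Tzeng's equivalence test \cite{tzeng}. In it, $\pi$ ranges over the test profiles, and $E$ ranges over the $K$-events that fix $y_K$ at a value appearing in the input.

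\begin{algorithm}[t]
\caption{Potential test}\label{alg:test}
\begin{algorithmic}[1]
\STATE Compute $\phi^*$ from \eqref{eq:canonical}
\FOR{$i\in\cN$}
\STATE $\psi\gets U_i-\phi^*$ and $\mathcal{B}_K\gets\emptyset$ for all $K\ne\emptyset$
\STATE Queue $(K,\Delta_K(Q_\psi)_\pi)$ for all $K\neq\emptyset$ and $\pi$
\WHILE{the queue is nonempty}
\STATE Remove a pair $(K,f)$
\IF{$i\in K$ and $\rho_0f\ne0$}
\RETURN ``no potential''
\ELSIF{$f\notin\operatorname{span}\mathcal{B}_K$}
\STATE Add $f$ to $\mathcal{B}_K$
\STATE Queue $(K\cup J,\Delta_JT_\pi^Ef)$ for all $J\subseteq\cN\setminus K$, $\pi$, $E$
\ENDIF
\ENDWHILE
\ENDFOR
\RETURN $\phi^*$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
For finite games, Algorithm~\ref{alg:test} decides in deterministic polynomial time whether $\cG^+$ has a potential, and returns a potential function if so. If there is no potential, then there is none even on the schedules that follow the default from time $n|\cS|$ onward.
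\end{theorem}
\begin{proof}
Deferred to the appendix.
\end{proof}

The theorem covers infinite-horizon partially observable games with perfect recall. In that model, deciding whether the optimal value exceeds a threshold is undecidable even for one agent \cite{madani}.

\subsection{Stationary Policies}
Without memory, the conclusion of Theorem~\ref{thm:canonical} fails.

\begin{example}
Two agents have actions $\{0,1\}$. The state is $(k,z)\in\{1,2\}\times\{0,1\}$, and both observe only $k$. The label $k$ starts uniformly and alternates. The bit $z$ starts at $0$, and $z'=1$ with probability $(a_1+a_2)/2$. The rewards are $U_i=-za_i$.

Let $x_k$ and $u_k$ be the probabilities that agents 1 and 2 play $1$ at label $k$. At any time $t\ge1$, the state $(k,1)$ has probability $(x_{3-k}+u_{3-k})/4$. With $c=\gamma/(4-4\gamma)$, this gives $V_1=-c(2x_1x_2+x_1u_2+x_2u_1)$, and symmetrically for $V_2$. Hence
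\[
P=-c(2x_1x_2+2u_1u_2+x_1u_2+x_2u_1)
\]
is a potential, and every other potential differs from it by a constant.

Any discounted sum $\Phi$ is a linear combination of the polynomials $g$ and $(x_{3-k}+u_{3-k})g$ with $g\in\{1,x_k,u_k,x_ku_k\}$. In each of these, the coefficients of $x_1x_2$ and $u_1u_2$ have the same sum as those of $x_1u_2$ and $x_2u_1$. This is false for $P$. So $\cG$ has a potential but is not an MPG.
\end{example}

An \emph{algebraic branching program} (ABP) is a directed acyclic graph with a start vertex and an end vertex, whose edges are labeled by variables or rational numbers. It computes the sum, over all start--end paths, of the product of the labels. \emph{ABP identity testing} asks whether this polynomial is zero. Random evaluation solves it in polynomial time \cite{schwartz}, while a deterministic polynomial-time algorithm has long been sought \cite{shpilka}.

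\begin{theorem}\label{thm:stationary}
For finite games, deciding whether $\cG$ is an MPG and deciding whether $\cG$ has a potential are both equivalent to ABP identity testing under deterministic polynomial-time Turing reductions. In particular, both are solvable in randomized polynomial time. If only deterministic policies are allowed, both are coNP-hard. The hardness results hold with two agents and two actions each.
\end{theorem}
\begin{proof}
Deferred to the appendix.
\end{proof}

The lower bound uses the known correspondence between memoryless policies and parametric Markov chains \cite{junges}, and the idea of encoding branching programs in such chains \cite{engelen}.

\section{CONCLUSION}
We have characterized the stochastic games that are MPGs and remain so when the agents have private memory. The characterization contains the theorem of \cite{brock}, comes with an explicit potential function, and can be checked in polynomial time for finite games. In the storage market it identifies exactly which of the couplings considered preserve the potential. The test takes the joint transition table as input, and it would be useful to find compactly described network models for which it stays efficient. We also do not know whether the logarithmic loss in Theorem~\ref{thm:canonical} is necessary.

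\begin{appendix}
\subsection{Additional Notation}
The \emph{truncation} $\sigma[h]$ follows $\sigma$ before time $h$ and the default from time $h$ onward. Under any schedules, the profile in force at each time belongs to $\Pi$. Assumption~\ref{as:growth} therefore gives $\gamma^t\E_\sigma|r(s^t,a^t)|\le\beta^t\|r\|$, and hence
\begin{equation}\label{eq:tail}
\big|\rho_0\cV_r^\sigma-\rho_0\cV_r^{\sigma[h]}\big|\le2\|r\|\beta^h/(1-\beta).
\end{equation}

Let $\langle\pi_j,E_j,\tau_j\rangle$ be the schedule that uses $\pi_j$ at time $0$, then starts the schedule $\tau_j$ if $y_j^0\in E_j$, and otherwise follows the default forever. A \emph{trigger} of length at most $h$ is a schedule obtained from the default by at most $h$ applications of this operation.

The only \emph{elementary} schedule of depth $0$ is the default. An elementary schedule of depth $h+1$ consists of a policy for time $0$, a finite measurable partition of $\cY_j$, and, for each cell, an elementary schedule of depth $h$ that starts when $y_j^0$ lies in that cell.

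\subsection{Omitted Proofs}
\subsubsection{Proof of Theorem \ref{thm:main}}
Fix $i$ and write $\psi=\psi_i$ and $\cV^\sigma=\cV_\psi^\sigma$. The potential identity for agent $i$ says that $\rho_0\cV^\sigma$ does not depend on $\sigma_i$.

\emph{(a) implies (b).} Every stationary policy of a register extension is a schedule.

\emph{(b) implies (c).} A trigger can be run by a finite register that counts periods and has an absorbing value for the default. Two triggers can be run by a pair of such registers. Hence (b) implies that $\rho_0\cV^\tau$ does not depend on $\tau_i$ as $\tau$ ranges over profiles of triggers. Define
\[
W_K=\operatorname{span}\{\Delta_K\cV^\tau:\tau\text{ is a profile of triggers}\}.
\]
If $i\in K$, the terms of $\rho_0\Delta_K\cV^\tau$ cancel in pairs, which gives condition 3. Choosing $\tau_j=\langle\pi_j,\cY_j,\bp_j\rangle$ for all $j$ gives $\Delta_K\cV^\tau=\Delta_K(Q_\psi)_\pi$, which is condition 1.

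For condition 2, it suffices to consider $f=\Delta_K\cV^\tau$. Fix $\pi$, $E$, and $J$. For $I\subseteq J$ and $L\subseteq K$, put $\pi'=(\bp_I,\pi_{-I})$ and $\tau'=(\bp_L,\tau_{-L})$, and let $\tau^{I,L}$ have components $\langle\pi_j',E_j,\tau_j'\rangle$. Conditioning on the first transition,
\[
\cV^{\tau^{I,L}}(s)=\psi_{\pi'}(s)+\gamma\E_{\pi'}\big[\cV^{\tau'(y^0)}(s^1)\mid s^0=s\big],
\]
where $\tau'(y)$ is $\tau'$ with component $j$ reset to the default whenever $y_j\notin E_j$.

Multiply by $(-1)^{|L|}$ and sum over $L$. The first term cancels because $K\ne\emptyset$. If $y^0\notin E$, then $y_j^0\notin E_j$ for some $j\in K$, and the terms inside the expectation cancel in pairs. If $y^0\in E$, they sum to $f(s^1)$. Summing also over $I$ gives
\begin{align}
\gamma\Delta_JT_\pi^Ef&=\sum_{I,L}(-1)^{|I|+|L|}\cV^{\tau^{I,L}}\nonumber\\
&=\sum_{I,L}(-1)^{|I|+|L|}\Delta_{K\cup J}\cV^{\tau^{I,L}}.\label{eq:prefix}
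\end{align}
To check the second equality, expand $\Delta_{K\cup J}$. A term in which some $j\in K\cup J$ is reset to the default does not depend on whether $j\in I\cup L$, so it cancels in the outer sum. Since $\gamma>0$, condition 2 follows.

\emph{(c) implies (a).} Let $F_K(\sigma)=\Delta_K\cV^{(\sigma_K,\bp_{-K})}$. This function depends only on $\sigma_K$, and it vanishes if some $\sigma_j$ with $j\in K$ is the default. By inclusion--exclusion,
\begin{equation}\label{eq:mobius}
\cV^\sigma=\cV^{\bp}+\sum_{L\ne\emptyset}F_L(\sigma).
\end{equation}

We show by induction on the depth that $F_K(\sigma)\in W_K$ for every elementary profile $\sigma$ and every $K\neq\emptyset$. At depth $0$, $F_K=0$. At depth $h+1$, let $\pi$ be the profile used at time $0$. Condition on the first transition and apply \eqref{eq:mobius} to the continuation. This gives
\begin{equation}\label{eq:bellman}
\cV^\sigma=(Q_\psi)_\pi+\gamma\sum_{L\ne\emptyset}\sum_ET_\pi^EF_L(\sigma|E).
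\end{equation}
Here $E$ ranges over the $L$-events formed from one partition cell for each agent in $L$, and $\sigma|E$ denotes the continuations of those agents.

Set $\sigma_{-K}$ to the default and apply $\Delta_K$ to \eqref{eq:bellman}. The terms with $L\not\subseteq K$ vanish. In a term with $L\subseteq K$, resetting an agent in $L$ makes the term zero. Resetting an agent $j\in K\setminus L$ only replaces $\pi_j$ by $\bp_j$ in $T_\pi^E$. Therefore
\[
F_K(\sigma)=\Delta_K(Q_\psi)_\pi+\gamma\sum_{\emptyset\ne L\subseteq K}\sum_E(\Delta_{K\setminus L}T_\pi^E)F_L(\sigma|E).
\]
The first term lies in $W_K$ by condition 1. The others do by the induction hypothesis and condition 2. This completes the induction.

By condition 3, the terms of \eqref{eq:mobius} with $i\in L$ have mean zero under $\rho_0$. So every elementary profile satisfies
\begin{equation}\label{eq:goal}
\rho_0\cV^\sigma=\rho_0\cV^{(\bp_i,\sigma_{-i})}.
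\end{equation}

Next let $\sigma$ be any profile that follows the default from time $h$ onward. Let $\Pi_j'$ be the finite set consisting of $\bp_j$ and all policies used by $\sigma_j$, and let $\Gamma=(\prod_j\Pi_j')^h$. For $g\in\Gamma$, write $\E_g$ for the expectation when the sequence $g$ is played regardless of signals, followed by the default. For any profile $\sigma'$ with values in the sets $\Pi_j'$ that follows the default from time $h$ onward,
\[
\rho_0\cV^{\sigma'}=\sum_{g\in\Gamma}\E_g\Big[\mathbb{I}\{\sigma'\text{ prescribes }g\}\sum_t\gamma^t\psi(s^t,a^t)\Big],
\]
where the indicator is evaluated along the realized signals. Define a finite measure on $\cY^h$ by
\[
\nu(D)=\sum_{g\in\Gamma}\E_g\Big[\mathbb{I}\{(y^t)_{t<h}\in D\}\sum_t\gamma^t|\psi(s^t,a^t)|\Big].
\]
The values of two such profiles differ by at most the $\nu$-measure of the set of signal sequences on which they disagree.

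Finite unions of rectangles form an algebra that generates the $\sigma$-field of $\cY_j^t$. So each $\sigma_j^t$ agrees, outside a set of arbitrarily small $\nu$-measure, with a map into $\Pi_j'$ whose level sets belong to this algebra. These maps define an elementary profile, using the partitions generated by the sides of the rectangles. This profile approximates both sides of \eqref{eq:goal} at once, so \eqref{eq:goal} holds for $\sigma$. Finally, \eqref{eq:tail} extends \eqref{eq:goal} to all schedules.

\subsubsection{Proof of Corollary \ref{cor:source}}
Fix $i$, and let $W$ be the space of functions in $\mathcal{F}$ that depend only on $s_{-i}$. Set $W_K=W$ if $i\notin K$ and $W_K=\{0\}$ otherwise. Condition 3 is immediate.

Let $f\in W$ and let $E$ be a $K$-event with $i\notin K$. By (L2) and (L3), $T_\pi^Ef$ lies in $W$ and does not depend on $\pi_i$. This gives condition 2. By (L1) and (L2), $(\psi_i)_\pi$ also lies in $W$ and does not depend on $\pi_i$. Hence $\cV_{\psi_i}^{\bp}=\sum_t\gamma^tT_{\bp}^t(\psi_i)_{\bp}\in W$. It follows that $(Q_{\psi_i})_\pi$ lies in $W$ and does not depend on $\pi_i$, which gives condition 1.

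Theorem 1 of \cite{brock} has no signals and states no growth condition. If its discounted sums are absolutely integrable, it follows from the bounded case. Apply the corollary to the rewards $\max(-m,\min(m,\psi_i))$ with potential function $0$, and let $m\to\infty$ by dominated convergence. If $\gamma=1$, use discount factors increasing to $1$ in the same way.

\subsubsection{Proof of Theorem \ref{thm:canonical}}
We telescope over time, as in the performance difference lemma \cite{kakade}, and over agents. Let $P$ be an $\varepsilon$-potential and write $\Phi^\sigma=\rho_0\cV_{\phi^*}^\sigma$. Let $\sigma^{t,k}$ be the profile in which agents $1,\dots,k$ follow $\sigma[t+1]$ and the others follow $\sigma[t]$. Then
\[
V_j^{\sigma^{t,k}}=\E_\sigma\Big[\sum_{u<t}\gamma^uU_j(s^u,a^u)+\gamma^tQ_j^k(s^t,a^t)\Big].
\]
Since $(\phi^*)_{\bp}=0$, it follows that
\begin{align*}
\sum_{t<h}\sum_j\big(V_j^{\sigma^{t,j}}-V_j^{\sigma^{t,j-1}}\big)&=\sum_{t<h}\gamma^t\E_\sigma\phi^*(s^t,a^t)\\
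&=\Phi^{\sigma[h]}.
\end{align*}
The left side sums the gains from $nh$ unilateral changes that lead from $\bp$ to $\sigma[h]$. Therefore
\begin{equation}\label{eq:telescope}
\big|P(\sigma[h])-P(\bp)-\Phi^{\sigma[h]}\big|\le nh\varepsilon.
\end{equation}
Thus $\Phi$ is a $(2nh+1)\varepsilon$-potential on profiles truncated at $h$.

For a general unilateral deviation by agent $i$, apply \eqref{eq:tail} to both profiles with $r=U_i-\phi^*$. Since $\|r\|\le3nB/(1-\beta)$, the additional error is at most $12nB\beta^h/(1-\beta)^2$. For the last assertion, take $\varepsilon=0$, let $h\to\infty$, and apply Theorem~\ref{thm:main}.

\subsubsection{Proof of Corollary \ref{cor:market}}
For any event $E$ and bounded functions $g_0,g_1$ of $(d,\alpha)$, the assumption on $z'$ gives
\begin{equation}\label{eq:affine}
T_\pi^E(g_0+zg_1)=T_\pi^Eg_0+\eta z\,T_\pi^Eg_1\quad\text{if }\kappa=0.
\end{equation}

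\emph{Sufficiency.} Fix $i$, and split $C=C^{(0)}+C^{(1)}+C_i$ by degree in $(p_i,q_i)$. Euler's identity gives $U_i=-C^{(1)}-2C_i$. Hence
\[
\psi_i=U_i-\phi_\cD=C^{(0)}+\sum_{k\ne i}C_k,
\]
which is affine in $z$ and does not involve $(p_i,q_i)$.

Let $W$ consist of the functions $g_0+zg_1$, where $g_0$ and $g_1$ are bounded functions of $(d_{-i},\alpha)$. Set $W_K=W$ for $i\notin K$ and $W_K=\{0\}$ otherwise, so that condition 3 holds. If $X_{ji}=0$, then $i$ and $j$ share no line and $R_{ji}=0$ too. So $y_{-i}$ does not depend on the load of prosumer $i$. By \eqref{eq:affine}, for $f\in W$ and a $K$-event $E$ with $i\notin K$, the function $T_\pi^Ef$ lies in $W$ and does not depend on $\pi_i$. This is condition 2.

The function $(\psi_i)_\pi$ has the same two properties. By \eqref{eq:affine}, both coefficients of the series $\sum_t\gamma^tT_{\bp}^t(\psi_i)_{\bp}$ converge uniformly, so $\cV_{\psi_i}^{\bp}\in W$. Condition 1 follows, and Theorem~\ref{thm:main} applies.

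\emph{Necessity.} Fix $i\ne j$ and let $r=U_i-U_j$. Under the default, loads are functions of $\alpha$. So, for any $\kappa$, the operator $T_{\bp}$ preserves the form $g_0(\alpha)+zg_1(\alpha)$. Its iterates have uniformly bounded coefficients because $|\eta|<1$, so $\cV_r^{\bp}$ has this form too. Consequently $Q_r-r$ does not depend on reactive loads.

The reward $U_i$ is affine in $q_j$, and $U_j$ is quadratic in $q_j$ with leading coefficient $-2\ell(\lambda)$, where
\[
\ell(\lambda)=(1-w)\lambda R_{jj}+w\sum_kX_{kj}^2>0.
\]
Let $\pi^\pm$ be the profiles in which $j$ draws reactive power $\pm b_j$ and the others idle. Put $f^\pm=(Q_r)_{\pi^\pm}-(Q_r)_{\bp}$. Then $f^++f^-=4b_j^2\ell(\lambda)$.

Apply \eqref{eq:cycle} in $\cD^+$, with $i$ using $\langle\pi_i,\cY_i,\bp_i\rangle$, with $j$ using $\langle\bp_j,E_j,\langle\pi_j^\pm,\cY_j,\bp_j\rangle\rangle$, and with the others idle. This gives $\rho_0\Delta_{\{i\}}T_\pi^Ef^\pm=0$, where $\pi=(\pi_i,\bp_{-i})$ and $E$ is the $\{j\}$-event defined by $E_j$. Adding the two equations shows that the finite positive measure
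\[
\mu(E_j)=\E_\pi\big[\mathbb{I}\{y_j^0\in E_j\}\,\ell(\lambda_0(\alpha^1)+\kappa\mathbf{1}^Tp^0)\big]
\]
does not depend on $\pi_i$.

If $i$ charges at the largest feasible rate, the total mass of $\mu$ changes by $(1-w)R_{jj}\kappa\,\E\tilde p_i^0$, and $\E\tilde p_i^0>0$. Hence $\kappa=0$. If $j\in\mathcal{M}$ and $i$ draws reactive power $b_i$, then $\mu$ is translated by $-X_{ji}b_i$. A nonzero finite measure on $\mathbb{R}$ is not invariant under a nonzero translation, so $X_{ji}=0$.

\subsubsection{Proof of Theorem \ref{thm:poly}}
We first show that the test profiles suffice. Identify a profile with the array $\pi(a|s)=\prod_j\pi_j(a_j|o_j(s))$.

\begin{lemma}\label{lem:test}
For all $J\subseteq\cN$ and $\pi\in\Pi$, the array $\Delta_J\pi$ is a linear combination of the arrays $\Delta_J\pi^{s,a}$.
\end{lemma}
\begin{proof}
Let $\delta_j^{o,b}$ be the policy that plays $b$ at observation $o$ and $0$ elsewhere. Substitute
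\[
\pi_j=\bp_j+\sum_{o}\sum_{b\ne0}\pi_j(b|o)(\delta_j^{o,b}-\bp_j)
\]
into $\Delta_J\pi=\prod_{j\in J}(\pi_j-\bp_j)\prod_{j\notin J}\pi_j$. The result is a linear combination of arrays
\[
\prod_{j\in I}(\delta_j^{\hat o_j,a_j}-\bp_j)\prod_{j\notin I}\bp_j,\qquad I\supseteq J.
\]
Such an array is zero unless some state $s$ has $o_j(s)=\hat o_j$ for all $j\in I$. In that case it equals $\Delta_I\pi^{s,a}$ with $a_{-I}=0$. This is a signed sum of the arrays $\Delta_J\pi^{s,a'}$, where $a'$ is obtained from $a$ by setting some coordinates in $I\setminus J$ to zero.
\end{proof}

\emph{Correctness.} Each queued pair $(K,f)$ satisfies $f\in W_K$ for every family that obeys conditions 1 and 2. A rejection is therefore correct by Theorem~\ref{thm:canonical}. Suppose there is no rejection. Both $(Q_\psi)_\pi$ and $T_\pi^E$ are linear in the array $\pi$, and $T_\pi^E$ is additive in $E$. By Lemma~\ref{lem:test}, the spaces $\operatorname{span}\mathcal{B}_K$ satisfy conditions 1--3, so $\phi^*$ is a potential function.

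\emph{Running time.} There are fewer than $2^n\le|\cA|$ sets $K$, and each $\mathcal{B}_K$ has at most $|\cS|$ elements. Each insertion queues polynomially many pairs.

A stored or rejecting vector ends a chain that starts at a vector from line 4, with each later vector produced from a stored one by line 11. The sets $K$ are nested along the chain, so at most $n$ of them occur. Vectors of the chain with the same $K$ are linearly independent. This includes a rejecting vector, because the stored vectors for its $K$ have mean zero. So a chain has at most $n|\cS|$ vectors. The vectors in line 4 come from rational linear systems of polynomial size, and the matrices in line 11 have polynomial bit length. Hence every vector has polynomial bit length.

\emph{Horizon.} By \eqref{eq:prefix} and induction, the $m$th vector of a chain is a linear combination of functions $\Delta_K\cV_\psi^\tau$ with triggers of length at most $m$. After a rejection, the potential identity for $\phi^*$ therefore fails on profiles truncated at $h=n|\cS|$. The derivation of \eqref{eq:telescope} uses only such profiles. Any potential on them would thus equal $\Phi$ up to a constant, so none exists.

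\subsubsection{Proof of Theorem \ref{thm:stationary}}
\emph{Reduction to identity testing.} Parameterize $\Pi$ by $\theta=(\pi_j(b|o))_{j,o,b\ne0}$, which ranges over a set with nonempty interior. The entries of $T_\pi$ and $r_\pi$ are sums of polynomially many products of affine functions of $\theta$. With $\rho_0$ as a row vector,
\[
\rho_0\cV_r^\pi=-\det\begin{pmatrix}\mathrm{Id}-\gamma T_\pi&r_\pi\\\rho_0&0\end{pmatrix}\Big/\det(\mathrm{Id}-\gamma T_\pi),
\]
and the denominator is nonzero on $\Pi$. An ABP for the $m\times m$ determinant can be built in time polynomial in $m$ \cite{mahajan}. Sums, products, and substitutions of ABPs are obtained by parallel composition, series composition, and edge replacement. After denominators are cleared, \eqref{eq:cycle} therefore becomes one ABP identity for each pair $i\ne j$. This decides whether a potential exists.

Similarly, $\phi$ is a potential function if and only if $\Delta_{\{i\}}\rho_0\cV_{U_i-\phi}^\pi=0$ for all $i$ and $\pi$. Clearing denominators gives identities $G_i(\theta,\phi)=0$ in $\theta$, where $G_i$ has an ABP of polynomial size and is affine in $\phi$.

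To search for $\phi$, maintain a system of linear equations, initially empty. If it is infeasible, answer no. Otherwise compute a solution $\phi$ by Gaussian elimination and test the identities. If all hold, answer yes. If some $G_i(\cdot,\phi)$ is nonzero, use identity tests to fix its variables one at a time, each to an integer between $0$ and the size of the ABP, while keeping it nonzero. For the resulting point $\theta$, add the equation $G_i(\theta,\cdot)=0$. This equation has polynomial bit length, holds for every potential function, and excludes the current $\phi$. The dimension of the solution set drops, so at most $|\cS||\cA|+1$ equations are added.

\emph{Reduction from identity testing.} Given an ABP for $f$, prepend an edge labeled by a new variable $x_0$. Delete edges that lie on no start--end path, and insert edges labeled $1$ so that all start--end paths have the same length $h$. Let $c_e$ be the label of edge $e$ if that label is a number, and $1$ otherwise. Put $M=1+\sum_e|c_e|$.

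The game has an initial state, an absorbing state, and states $(u,\zeta)$ and $(e,\zeta)$ for each vertex $u$, edge $e$, and sign $\zeta=\pm1$. Both agents have actions $\{0,1\}$. The transitions are as follows, with all remaining probability sent to the absorbing state.
\begin{itemize}
\item From the initial state, move to $(\mathrm{start},1)$ if $a_1=1$.
\item From $(u,\zeta)$, move to $(e,\zeta\operatorname{sign}c_e)$ with probability $|c_e|/M$, for each edge $e$ leaving $u$.
\item From $(e,\zeta)$, move to $(\operatorname{head}(e),\zeta)$ if $e$ is labeled by a number or if $a_2=1$.
\end{itemize}
Agent 1 receives $\zeta$ at $(\mathrm{end},\zeta)$, and all other rewards are zero. Agent 1 observes nothing. Agent 2 observes only the variable on the current edge, if there is one.

Let $\xi$ be the probability that agent 1 plays $1$, and let $x_k$ be the probability that agent 2 plays $1$ on seeing the $k$th variable. Then
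\[
V_1=\gamma^{2h+1}M^{-h}\,\xi\,x_0f(x),\qquad V_2=0.
\]
If $f=0$, the game is an MPG with $\phi=0$. Otherwise choose $x$ in the unit cube with $f(x)\ne0$. The four-cycle with $\xi,x_0\in\{0,1\}$ then shows that no potential exists.

With deterministic policies, the same argument shows that the game is an MPG if $f$ vanishes on the Boolean cube, and has no potential otherwise. Given a formula in conjunctive normal form, let $f$ be the product over its clauses of the sum of their literals, each written as $x_k$ or $1-x_k$. This polynomial has an ABP of linear size, and it vanishes on the Boolean cube exactly when the formula is unsatisfiable. Both problems are therefore coNP-hard.
\end{appendix}

\end{document}
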